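\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newcommand{\A}{\bm A}\newcommand{\B}{\bm B}\newcommand{\C}{\bm C}
\newcommand{\D}{\bm D}\newcommand{\E}{\bm E}
\renewcommand{\S}{\bm S}\renewcommand{\P}{\bm P}
\newcommand{\tY}{\underline{\bm Y}}
\newcommand{\CC}{\mathbb C}\newcommand{\RR}{\mathbb R}
\newcommand{\cO}{\mathcal O}\newcommand{\cL}{\mathcal L}\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}\newcommand{\cG}{\mathcal G}\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}\newcommand{\cV}{\mathcal V}
\newtheorem{theorem}{Theorem}\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}\newtheorem{remark}{Remark}

\begin{document}
\title{A Sharp Recoverability Threshold for Hyperspectral Super-Resolution via Block-Term Tensor Modeling}
\author{Claude}
\date{Autonomous unpublished manuscript}
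\maketitle

\begin{abstract}
This work studies how complex a scene can be while remaining recoverable from a hyperspectral image (HSI) and a multispectral image (MSI). The scene follows the {\sf LL1} block-term tensor model, with $R$ materials whose abundance maps have rank $L$. Ding {\it et al.} proved recoverability under a Kruskal-type condition on the MSI, which roughly limits $LR$ to the side length of the image. We show that the coupled problem stays uniquely solvable until it runs out of equations. For an $I_M\times I_M$ MSI with $K_M$ bands and an identifiable $I_H\times I_H$ HSI, under a mild condition on the sizes, the super-resolution image is almost surely recoverable if $LR<K_M(I_M+I_H)/2$, and almost surely unrecoverable if $LR>K_M(I_M+I_H)/2$. This threshold exceeds what any uniqueness theorem for the MSI alone can deliver. Rectangular images are also covered. Further guarantees are given for the case where neither image is identifiable, and for the case where the spatial degradation is unknown. The analysis places the spectral signatures on an elliptic curve and uses semistable vector bundles to control the Jacobian of the coupled model.
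\end{abstract}

\section{Introduction}
A spectral camera has to trade spatial detail against spectral detail. Hyperspectral super-resolution (HSR) works around this limit by combining two co-registered acquisitions of one scene. The hyperspectral image (HSI), of size $I_H\times J_H\times K_H$, has many bands and few pixels. The multispectral image (MSI), of size $I_M\times J_M\times K_M$, has many pixels and few bands. The target is the $I_M\times J_M\times K_H$ super-resolution image (SRI). The problem is underdetermined, so a basic question is which models make the SRI recoverable.

Kanatsoulis {\it et al.} \cite{Kan18} answered this question for the canonical polyadic model, and Pr\'evost {\it et al.} \cite{Pre20} for the Tucker model. Ding {\it et al.} \cite{Ding} then considered the block-term model with $R$ terms of multilinear rank $(L,L,1)$ (the {\sf LL1} model), whose factors are the materials' spectra and abundance maps. Their main theorem gives almost sure recovery if $I_MJ_M\ge L^2R$, $I_HJ_H\ge LR$, and
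\begin{equation}\label{eq:old}
\min\left(\left\lfloor \tfrac{I_M}{L}\right\rfloor,R\right)+\min\left(\left\lfloor \tfrac{J_M}{L}\right\rfloor,R\right)+\min(K_M,R)\ge 2R+2 .
\end{equation}
For square images with $R>K_M\ge 2$, this reads $R\le\lfloor I_M/L\rfloor+K_M/2-1$. Later works extended the analysis to inter-image variability \cite{Pre22}, more general block terms \cite{DingFu}, and unregistered images \cite{Song}.

Condition \eqref{eq:old} makes the decomposition of the MSI unique. The HSI is used only afterwards, to read off the spectra. However, the HSI also carries spatial information about every material. To our knowledge, it has not been determined how much this information helps, or where recoverability ends.

In this work, our objective is to locate that limit. To this end, we analyze the coupled equations jointly, without requiring the MSI to be identifiable.

\noindent{\bf Contributions:} Our results are the following.

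\noindent$\bullet$ {\bf A Sharp Threshold.} Suppose that the HSI is identifiable. Under an explicit condition on the image sizes, we show that the SRI is almost surely recoverable when $LR$ is below
\begin{equation}\label{eq:rho}
\rho=\frac{K_M\,(I_MJ_M-I_HJ_H)}{(I_M-I_H)+(J_M-J_H)},
\end{equation}
and almost surely unrecoverable when $LR$ is above it. For square images downsampled by four, $\rho=2.5I_M$ with four MSI bands and $\rho=3.75I_M$ with six.

\noindent$\bullet$ {\bf Recovery from Two Unidentifiable Images.} We give a second guarantee that assumes no uniqueness for either image. For square images, its main cost is to replace $L$ by $L+\lceil\sqrt R\,\rceil$.

\noindent$\bullet$ {\bf Semi-blind Recovery.} When the spatial degradation is unknown, we raise the admissible $LR$ for square images from about $I_H$ in \cite[Theorem 2]{Ding} to about $K_MI_M/2$. We also give a converse that nearly matches it.

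\smallskip
\noindent{\bf Notation.} We write $\bm x$, $\bm X$ and $\underline{\bm X}$ for vectors, matrices and tensors, and $(t)_+=\max\{t,0\}$. The symbol $\otimes$ denotes the tensor (outer) product. For subspaces $U$ and $V$, the space $U\otimes V$ consists of the matrices with columns in $U$ and rows in $V$. An asterisk denotes a dual, and a star marks a solution of a recovery criterion. A property is {\it generic} if it holds on a nonempty Zariski-open set.

\section{Background}
This section recalls the model and what is known about its uniqueness.

\subsection{The {\sf LL1} Model for Spectral Images}
Under linear mixing, an image of $R$ materials is a sum of terms $\S_r\otimes\bm c_r$, where $\bm c_r$ is the spectral signature of material $r$ and $\S_r$ is its abundance map. If each map has rank at most $L$, one obtains the {\sf LL1} model \cite{DL08,Qian}
\[
\tY=\sum_{r=1}^R(\A_r\B_r^\top)\otimes\bm c_r,\qquad \A_r\in\RR^{I\times L},\ \B_r\in\RR^{J\times L},\ \bm c_r\in\RR^K .
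\]
The decomposition is {\it essentially unique} if every such representation of $\tY$ has the same $R$ terms, up to order. We will use the following result of Domanov and De Lathauwer.

\begin{lemma}\label{lem:DD}\cite[Theorem 2.16]{DD}
Let the factors have a joint absolutely continuous distribution. If $L<\min\{I,J\}$ and $R\le\min\{K,(I-L)(J-L)\}$, then the decomposition is essentially unique almost surely.
\end{lemma}

\subsection{Limits of Decomposing One Image at a Time}
Lemma~\ref{lem:DD} suits the HSI, which has many bands. It does not apply to the MSI once $R>K_M$, which is the difficult case of HSR. In that case, every generic uniqueness condition collected in \cite[Table 1.1]{DD} requires $(R-1)L<\max\{I_M,J_M\}$. The recent HSR guarantees have similar restrictions. The uniqueness result behind \cite{DingFu} needs spatial factors of full column rank, and \cite[Theorem 1]{Song} imposes Kruskal-type conditions on both images.

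One may instead decompose the HSI first and then find the remaining factors from linear systems, in the spirit of \cite{Kan20,Zhang}. The first such system has full column rank only if $LR\le K_M\max\{I_H,J_H\}$. Going further requires handling bilinear equations in both spatial factors.

\section{Coupled {\sf LL1} Decomposition up to the Counting Bound}
In this section, we state the recovery criteria and our guarantees.

\subsection{Problem Formulation}
We adopt the setting of \cite{Ding}. The SRI is $\tY_S=\sum_{r=1}^R\S_r\otimes\bm c_r$, where $\S_r=\A_r\B_r^\top$, $\A_r\in\RR^{I_M\times L}$, $\B_r\in\RR^{J_M\times L}$ and $L\le\min\{I_M,J_M\}$. We write $\A=[\A_1,\ldots,\A_R]$, $\B=[\B_1,\ldots,\B_R]$ and $\C=[\bm c_1,\ldots,\bm c_R]\in\RR^{K_H\times R}$. The observations are
\begin{align}
\tY_H&=\textstyle\sum_{r=1}^R\big(\P_1\A_r(\P_2\B_r)^\top\big)\otimes\bm c_r,\label{eq:H}\\
\tY_M&=\textstyle\sum_{r=1}^R(\A_r\B_r^\top)\otimes\P_M\bm c_r.\label{eq:M}
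\end{align}
Throughout, $\P_1\in\RR^{I_H\times I_M}$, $\P_2\in\RR^{J_H\times J_M}$ and $\P_M\in\RR^{K_M\times K_H}$ are arbitrary fixed matrices of full row rank, and $(\A,\B,\C)$ has a joint absolutely continuous distribution. We set
\[
p=I_M-I_H\ge1,\qquad q=J_M-J_H\ge1 .
\]
The coupled criterion of \cite{Ding} is
\begin{equation}\label{eq:crit}
\text{find }(\A,\B,\C)\text{ such that \eqref{eq:H} and \eqref{eq:M} hold.}
\end{equation}
In its {\it semi-blind} version, $\P_1\A_r$ and $\P_2\B_r$ in \eqref{eq:H} are replaced by free matrices of the same sizes. The SRI is {\it recoverable} by a criterion if every solution satisfies $\sum_r\big(\A_r^\star(\B_r^\star)^\top\big)\otimes\bm c_r^\star=\tY_S$.

We call the HSI {\it identifiable} if $L\le\min\{I_H,J_H\}$ and its {\sf LL1} decomposition is essentially unique almost surely. Surjective linear maps preserve absolute continuity. Hence, by Lemma~\ref{lem:DD}, the HSI is identifiable whenever
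\begin{equation}\label{eq:hsi}
L<\min\{I_H,J_H\},\qquad R\le\min\{K_H,\,(I_H-L)(J_H-L)\}.
\end{equation}

\subsection{Recoverability Analysis}
We begin with the limits that follow from counting unknowns and equations.

\begin{proposition}\label{prop:nec}
Assume that $R\le K_H$.
\begin{enumerate}
\item[(i)] If $R\,[L(p+q)-(L-I_H)_+(L-J_H)_+]>K_M(I_MJ_M-I_HJ_H)$, then almost surely the solutions of \eqref{eq:crit} yield infinitely many different SRIs.
\item[(ii)] If $RL(I_M+J_M-L)>K_MI_MJ_M$, then almost surely the decomposition of the MSI is not essentially unique, and the solutions of the semi-blind criterion yield infinitely many different SRIs.
\end{enumerate}
\end{proposition}

See Appendix~\ref{app:nec} for the proof. When $L\le\min\{I_H,J_H\}$, the inequality in (i) is $LR>\rho$. Our main result provides the matching positive statement.

\begin{theorem}\label{thm:main}
Assume that the HSI is identifiable and that
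\begin{equation}\label{eq:main}
\frac{\max\{LR-K_MI_H,\;p+L\}}{p}+\frac{\max\{LR-K_MJ_H,\;q+L\}}{q}<K_M .
\end{equation}
Then, with probability one, the SRI is recoverable by \eqref{eq:crit}. The abundance maps and signatures are also determined, up to permutation and scaling.
\end{theorem}

Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}. To relate it to $\rho$, define
\[
\nu_1=\frac{\rho-K_MI_H}{p}=\frac{K_M(J_M-I_H)}{p+q},\qquad
\nu_2=\frac{\rho-K_MJ_H}{q}=\frac{K_M(I_M-J_H)}{p+q}.
\]
Note that $\nu_1+\nu_2=K_M$. Suppose that
\begin{equation}\label{eq:shape}
\nu_1>1+L/p,\qquad \nu_2>1+L/q .
\end{equation}
If $LR<\rho$, the two fractions in \eqref{eq:main} are then smaller than $\nu_1$ and $\nu_2$, respectively. Together with Proposition~\ref{prop:nec}(i), this proves the following.

\begin{corollary}\label{cor:sharp}
Assume \eqref{eq:hsi} and \eqref{eq:shape}. The SRI is recoverable by \eqref{eq:crit} with probability one if $LR<\rho$, and with probability zero if $LR>\rho$.
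\end{corollary}

For square images ($I_M=J_M$, $I_H=J_H$), we have $\rho=K_M(I_M+I_H)/2$ and $\nu_1=\nu_2=K_M/2$. Given \eqref{eq:hsi}, condition \eqref{eq:shape} then holds whenever $(K_M-2)(I_M/I_H-1)\ge2$. This includes every MSI with at least four bands and a downsampling ratio of at least two. Moreover, $\rho$ exceeds $K_MI_M^2/(2I_M-L)$, the value of $LR$ beyond which the MSI cannot have a unique decomposition.

The HSI stops being identifiable when $L$ approaches its side length. The next result covers this regime.

\begin{theorem}\label{thm:gen}
Let $s=\lceil\sqrt R\,\rceil$. Assume that $R\le K_H$, $s<\min\{I_H,J_H\}$, $p,q\ge5$, and $LR\le(I_M-1)(K_M-1)$. Put $L_1=\max\{L+s,I_H\}$ and $L_2=\max\{L+s,J_H\}$. Suppose that, for some integer $N\ge\max\{R,K_M+2\}$ and with $\mu_0=1+1/(N-K_M-1)$,
\begin{equation}\label{eq:gen}
\max\left\{\frac{L_1N-K_MI_H}{p-4},\,\mu_0\right\}+\max\left\{\frac{L_2N-K_MJ_H}{q-4},\,\mu_0\right\}<K_M .
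\end{equation}
Then the conclusions of Theorem~\ref{thm:main} hold.
\end{theorem}

The proof is in Appendix~\ref{app:gen}. To read the condition, take square images, $K_M\ge3$ and $N=R\ge K_M+4$. If $L+s\le I_H$, then \eqref{eq:hsi} holds and Theorem~\ref{thm:main} is available. Otherwise, \eqref{eq:gen} becomes $(L+s)R<\rho-2K_M$.

\subsection{Recoverability for Semi-blind Cases}
Without $\P_1$ and $\P_2$, the two images share only their signatures. The same tools give the following.

\begin{theorem}\label{thm:blind}
Assume that the HSI is identifiable and that $I_M,J_M\ge5$. Suppose that, for some $N$ and $\mu_0$ as in Theorem~\ref{thm:gen},
\begin{equation}\label{eq:blind}
\max\left\{\frac{LN}{I_M-4},\,\mu_0\right\}+\max\left\{\frac{LN}{J_M-4},\,\mu_0\right\}<K_M .
\end{equation}
Then, with probability one, the SRI is recoverable by the semi-blind criterion.
\end{theorem}

The proof is in Appendix~\ref{app:blind}. For square images with $K_M\ge3$ and $N=R\ge K_M+4$, condition \eqref{eq:blind} is $LR<K_M(I_M-4)/2$. By Proposition~\ref{prop:nec}(ii), recovery fails when $R\le K_H$ and $LR>K_MI_M^2/(2I_M-L)$.

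\begin{remark}
Several ingredients come from earlier work. That coupling can restore uniqueness is known for other models \cite{SD,Borsoi}. In Theorem~\ref{thm:main}, the passage from the Jacobian to global uniqueness uses Connelly's tangent-space argument \cite{Con}; see \cite{SC,CO} for its matrix completion and tensor counterparts. Theorems~\ref{thm:gen} and~\ref{thm:blind} adapt the vertex-deletion argument of \cite{Tan,JJT}. Lemma~\ref{lem:rankone} is a block form of the classical trisecant count; cf.\ \cite[Theorem 2.17]{DD}. Lemmas~\ref{lem:seq} and~\ref{lem:span} belong to the classical theory of bundles on elliptic curves \cite{Ati,Bru}, and we claim no novelty for them. The new part is the construction of factors at which the coupled Jacobian has full rank (Lemmas~\ref{lem:pair}--\ref{lem:conf2}).
\end{remark}

\begin{remark}
Some restriction such as \eqref{eq:shape} is needed. Take square images satisfying \eqref{eq:hsi}, with $K_M=1$ and $I_H<LR<\rho$, and scale the factors so that $\tY_M=\A\B^\top$. Pick nonzero $\bm u\in\ker\P_1\A$ and $\bm v\in\ker\P_2\B$, and let $\bm G=\bm I+t\bm u\bm v^\top$ with $t\ne0$ small. Then $(\A\bm G,\B\bm G^{-\top},\C)$ gives the same data and a different SRI. Our three theorems all require $K_M\ge3$, and \eqref{eq:old} still covers some cases that they do not, such as $K_M=2$.
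\end{remark}

\section{Numerical Comparison}
Table~\ref{tab} evaluates the conditions at the sizes of the Pavia University experiment in \cite{Ding}, where $\rho=640$. The entries are computed from the stated inequalities; they are not simulations. The first four columns use Theorem~\ref{thm:main}, and the last two use Theorem~\ref{thm:gen} with $N=R$. In the semi-blind case, inserting Lemma~\ref{lem:DD} into the argument of \cite{Ding} would raise the earlier guarantees to the first four values of the top row.

\begin{table}[!ht]\centering
\caption{Largest $R$ for a $256\times256\times4$ MSI and a $64\times64\times103$ HSI.}\label{tab}
\begin{tabular}{l|cccccc}\hline
Abundance rank $L$&7&15&30&50&70&75\\\hline
Known degradation: \cite[Theorem 1]{Ding}&37&18&9&6&4&4\\
Known degradation: this work&\bf 91&\bf 42&\bf 21&\bf 12&\bf 8&\bf 8\\
Upper limit, Proposition~\ref{prop:nec}(i)&91&42&21&12&9&8\\\hline
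Semi-blind: \cite[Theorem 2]{Ding}&10&5&2&--&--&--\\
Semi-blind: \cite[Theorem 1]{Song}, equal ranks&16&6&2&--&--&--\\
Semi-blind: Theorem~\ref{thm:blind}&\bf 71&\bf 33&\bf 16&\bf 10&--&--\\
Upper limit, also for MSI uniqueness, Proposition~\ref{prop:nec}(ii)&74&35&18&11&8&7\\\hline
\end{tabular}
\end{table}

With known degradation, the largest recoverable $R$ is determined exactly in five of the six columns. At $(L,R)=(75,8)$, neither image has a unique decomposition: the MSI fails by Proposition~\ref{prop:nec}(ii), and the rank constraint on the HSI is vacuous. The SRI is nevertheless recoverable.

\section{Conclusion}
We showed that, for an identifiable HSI and common image sizes, recoverability under the coupled {\sf LL1} model is decided by comparing $LR$ with the counting bound $\rho$. We also gave guarantees for unidentifiable image pairs and for unknown spatial degradation. The boundary case $LR=\rho$ remains open, as do the exact thresholds outside the setting of Corollary~\ref{cor:sharp}. The results concern uniqueness from noiseless data and do not provide an efficient algorithm near the threshold.

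\begin{thebibliography}{99}
\bibitem{Kan18} C. I. Kanatsoulis, X. Fu, N. D. Sidiropoulos, and W.-K. Ma, ``Hyperspectral super-resolution: A coupled tensor factorization approach,'' {\it IEEE Trans. Signal Process.}, vol. 66, 2018.
\bibitem{Pre20} C. Pr\'evost, K. Usevich, P. Comon, and D. Brie, ``Hyperspectral super-resolution with coupled Tucker approximation: Recoverability and SVD-based algorithms,'' {\it IEEE Trans. Signal Process.}, vol. 68, 2020.
\bibitem{Ding} M. Ding, X. Fu, T.-Z. Huang, J. Wang, and X.-L. Zhao, ``Hyperspectral super-resolution via interpretable block-term tensor modeling,'' arXiv:2006.10248, 2020.
\bibitem{Pre22} C. Pr\'evost, R. A. Borsoi, K. Usevich, D. Brie, J. C. M. Bermudez, and C. Richard, ``Hyperspectral super-resolution accounting for spectral variability: Coupled tensor LL1-based recovery and blind unmixing of the unknown super-resolution image,'' {\it SIAM J. Imaging Sci.}, vol. 15, 2022.
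\bibitem{DingFu} M. Ding and X. Fu, ``Rethinking coupled tensor analysis for hyperspectral super-resolution: Recoverable modeling under endmember variability,'' arXiv:2512.19489, 2025.
\bibitem{Song} J. Song, S. Shrestha, and X. Fu, ``Unregistered spectral image fusion: Unmixing, adversarial learning, and recoverability,'' arXiv:2603.21510, 2026.
\bibitem{DL08} L. De Lathauwer, ``Decompositions of a higher-order tensor in block terms---Part II: Definitions and uniqueness,'' {\it SIAM J. Matrix Anal. Appl.}, vol. 30, 2008.
\bibitem{Qian} Y. Qian, F. Xiong, S. Zeng, J. Zhou, and Y. Y. Tang, ``Matrix-vector nonnegative tensor factorization for blind unmixing of hyperspectral imagery,'' {\it IEEE Trans. Geosci. Remote Sens.}, vol. 55, 2017.
\bibitem{DD} I. Domanov and L. De Lathauwer, ``On uniqueness and computation of the decomposition of a tensor into multilinear rank-$(1,L_r,L_r)$ terms,'' {\it SIAM J. Matrix Anal. Appl.}, vol. 41, 2020. Numbering follows arXiv:1808.02423.
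\bibitem{Kan20} C. I. Kanatsoulis, X. Fu, N. D. Sidiropoulos, and M. Ak\c{c}akaya, ``Tensor completion from regular sub-Nyquist samples,'' {\it IEEE Trans. Signal Process.}, vol. 68, 2020.
\bibitem{Zhang} G. Zhang, X. Fu, J. Wang, X.-L. Zhao, and M. Hong, ``Spectrum cartography via coupled block-term tensor decomposition,'' {\it IEEE Trans. Signal Process.}, vol. 68, 2020.
\bibitem{SD} M. S{\o}rensen and L. De Lathauwer, ``Coupled canonical polyadic decompositions and (coupled) decompositions in multilinear rank-$(L_{r,n},L_{r,n},1)$ terms---Part I: Uniqueness,'' {\it SIAM J. Matrix Anal. Appl.}, vol. 36, 2015.
\bibitem{Borsoi} R. A. Borsoi, K. Usevich, D. Brie, and T. Adali, ``Personalized coupled tensor decomposition for multimodal data fusion: Uniqueness and algorithms,'' arXiv:2412.01102, 2024.
\bibitem{Con} R. Connelly, ``Generic global rigidity,'' {\it Discrete Comput. Geom.}, vol. 33, 2005.
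\bibitem{SC} A. Singer and M. Cucuringu, ``Uniqueness of low-rank matrix completion by rigidity theory,'' {\it SIAM J. Matrix Anal. Appl.}, vol. 31, 2010.
\bibitem{CO} L. Chiantini and G. Ottaviani, ``On generic identifiability of 3-tensors of small rank,'' {\it SIAM J. Matrix Anal. Appl.}, vol. 33, 2012.
\bibitem{Tan} S. Tanigawa, ``Sufficient conditions for the global rigidity of graphs,'' {\it J. Combin. Theory Ser. B}, vol. 113, 2015.
\bibitem{JJT} B. Jackson, T. Jord\'an, and S. Tanigawa, ``Unique low rank completability of partially filled matrices,'' {\it J. Combin. Theory Ser. B}, vol. 121, 2016.
\bibitem{Ati} M. F. Atiyah, ``Vector bundles over an elliptic curve,'' {\it Proc. London Math. Soc.}, vol. 7, 1957.
\bibitem{Bru} A. Brugui\`eres, ``The scheme of morphisms from an elliptic curve to a Grassmannian,'' {\it Compositio Math.}, vol. 63, 1987.
\bibitem{Tu} L. W. Tu, ``Semistable bundles over an elliptic curve,'' {\it Adv. Math.}, vol. 98, 1993.
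\bibitem{HL} D. Huybrechts and M. Lehn, {\it The Geometry of Moduli Spaces of Sheaves}, 2nd ed. Cambridge Univ. Press, 2010.
\bibitem{Rado} R. Rado, ``A theorem on independence relations,'' {\it Quart. J. Math.}, vol. 13, 1942.
\end{thebibliography}

\appendices
\section{Proof of Proposition~\ref{prop:nec}}\label{app:nec}
In all appendices, we abbreviate $I=I_M$, $J=J_M$, $K=K_M$, $\bm d_r=\P_M\bm c_r$, $\D=\P_M\C$, and $\pi(\S)=\P_1\S\P_2^\top$.

Let $U_r$ and $V_r$ be the ranges of $\A_r$ and $\B_r$. The manifold of real rank-$L$ matrices has tangent space $T_r=U_r\otimes\RR^J+\RR^I\otimes V_r$ at $\S_r$, of dimension $L(I+J-L)$. Fix $\C$, and consider the maps sending $(\S_r)_r$ to $(\tY_H,\tY_M)$ and to $\tY_M$. The rank of each differential is the rank of a matrix that is polynomial in $(\A,\B,\C)$. It is therefore maximal, and locally constant, almost surely. By the constant rank theorem, a nonzero kernel then gives a curve of distinct tuples $(\S_r)_r$ with the same image. These tuples give distinct SRIs, since $\C$ has full column rank.

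For (ii), the kernel of the second differential is nonzero because $\sum_r\dim T_r>KIJ$. Each tuple on the curve solves the semi-blind criterion when the HSI factors are left unchanged.

For (i), let $X=\ker\P_1$ and $X'=\ker\P_2$. The space $X\otimes V_r+U_r\otimes X'$ lies in $T_r\cap\ker\pi$. Almost surely, its dimension is
\[
L(p+q)-\dim(U_r\cap X)\dim(V_r\cap X')=L(p+q)-(L-I_H)_+(L-J_H)_+ .
\]
The first differential maps the product of these $R$ spaces into $\{\bm 0\}\times(\ker\pi\otimes\RR^K)$, which has dimension $K(IJ-I_HJ_H)$. Hence its kernel is nonzero.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
From now on we work over $\CC$. A generic property of complex factors holds for almost all real factors, because a nonzero polynomial vanishes only on a real null set. We first collect the lemmas that are needed.

\subsection{Vector Bundles on an Elliptic Curve}
Let $\Gamma$ be a complex elliptic curve with structure sheaf $\cO$. The {\it slope} of a vector bundle is its degree divided by its rank. A bundle is {\it semistable} if no nonzero subsheaf has larger slope. It is {\it stable} if every nonzero subsheaf of smaller rank has smaller slope. We use these standard facts \cite{Ati,Tu,HL}.

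\begin{enumerate}
\item[(F1)] For every bundle, $\dim H^0(\cV)-\dim H^1(\cV)=\deg\cV$ and $H^1(\cV)\cong H^0(\cV^*)^*$.
\item[(F2)] Semistable bundles exist in every rank and degree. Their duals and tensor products are semistable. Semistability is an open condition in families.
\item[(F3)] A semistable bundle is an iterated extension of stable bundles of the same slope. The rank of a stable bundle is the reduced denominator of its slope, and its nonzero endomorphisms are invertible.
\item[(F4)] Any two bundles of equal rank and degree belong to one family over an irreducible variety. (After a large twist, both are extensions of a line bundle by a trivial bundle. Such extensions are parametrized by a vector bundle over a component of the Picard variety.)
\end{enumerate}

Let $\cV$ be semistable. It has $H^0(\cV)=0$ if its slope is negative, and so $H^1(\cV)=0$ if its slope is positive. If its slope exceeds one, it is globally generated, since $H^1(\cV(-x))=0$ for all $x$. If its slope is zero, then $H^0(\cV\otimes\mathcal M)=0$ for each degree-zero line bundle $\mathcal M$ such that $\mathcal M^*$ is not one of the finitely many stable factors of $\cV$. Applying these remarks to $\cV(-x_1-\cdots-x_j)$ gives:
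\begin{enumerate}
\item[(F5)] If $\cV$ is semistable of positive degree, the evaluation of $H^0(\cV)$ at $j$ generic points has rank $\min\{\deg\cV,\ j\,{\rm rank}\,\cV\}$.
\end{enumerate}

\begin{lemma}\label{lem:seq}
For integers $h,k\ge1$ and $e\ge h+k$, there is an exact sequence $0\to\cH\to\cO^{h+k}\to\cQ\to0$ in which $\cH$ and $\cQ$ are semistable bundles of ranks $h$ and $k$, and $\deg\cQ=e$.
\end{lemma}
\begin{IEEEproof}
Put $n=h+k$. Consider surjections $\cO^n\to\cQ$ onto bundles of rank $k$ and degree $e$ with $H^1(\cQ)=0$. On a curve, a globally generated bundle of rank less than $n$ is generated by $n$ generic sections. Since $e>k$, there is thus such a surjection with a semistable target $\cQ_0$.

Next, take a semistable $\cG$ of rank $h$ and degree $e$. Since $\dim H^0(\cG)=e\ge n$, it is generated by $n$ linearly independent sections. The kernel $\mathcal K$ of $\cO^n\to\cG$ then has $H^0(\mathcal K)=0$. Dualizing gives a surjection $\cO^n\to\cQ_1=\mathcal K^*$ with semistable kernel, and $H^1(\cQ_1)=0$ by (F1).

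Put $\cQ_0$ and $\cQ_1$ in an irreducible family $(\cQ_t)$ by (F4), and restrict to the open set where $H^1(\cQ_t)=0$. There the spaces $H^0(\cQ_t)^n$ form a vector bundle, so the surjections form an irreducible variety. Semistability of the target and semistability of the kernel each define a nonempty open subset of it. These subsets meet.
\end{IEEEproof}

\begin{lemma}\label{lem:span}
Let $\cF$ and $\cG$ be semistable with slopes $f<g$. Suppose that the reduced denominator of $f$ is at least that of $g$. Then ${\rm Hom}(\cF,\cG)\otimes\cF\to\cG$ is surjective outside a finite set.
\end{lemma}
\begin{IEEEproof}
We may replace $\cF$ by a stable quotient of the same slope. If $\cG_1\subset\cG$ is a subbundle of slope $g$, then $H^1(\cF^*\otimes\cG_1)=0$, so all maps $\cF\to\cG/\cG_1$ lift to $\cG$. By (F3) and induction, we may thus take $\cG$ stable too. The ranks $a$ of $\cF$ and $b$ of $\cG$ then satisfy $a\ge b$.

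We have $\dim{\rm Hom}(\cF,\cG)=ab(g-f)>0$. Let $\mathcal W\subset\cG$ be the image sheaf, and suppose that its rank is $w<b$. By semistability of $\cG$,
\[
\deg(\cF^*\otimes\mathcal W)\le aw(g-f)<ab(g-f)=\dim H^0(\cF^*\otimes\mathcal W).
\]
By (F1), there is a nonzero map $\mathcal W\to\cF$. Since $\mathcal W$ is generated by images of $\cF$, some composite $\cF\to\mathcal W\to\cF$ is nonzero, and hence invertible. This gives $w\ge a\ge b$, a contradiction.
\end{IEEEproof}

\subsection{Configurations for One Spatial Mode}
Each of \eqref{eq:main}, \eqref{eq:gen} and \eqref{eq:blind} forces $K\ge3$. Fix a line bundle $\cL$ of degree $K$, and identify $\CC^K$ with $H^0(\cL)^*$. For distinct points $x_1,\ldots,x_N\in\Gamma$, trivialize $\cL$ at each $x_r$ and let $\bm d_r\in\CC^K$ be evaluation at $x_r$. These vectors will be the MSI signatures of our special examples. For generic points, any $K$ or fewer of them are independent, by (F5).

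\begin{definition}
A {\it configuration of load $\mu$} in $\CC^n$ consists of subspaces $X,U_1,\ldots,U_N\subset\CC^n$ and a locally free subsheaf $\cE\subset(\CC^n)^*\otimes\cO$ with the following properties.
\begin{enumerate}
\item[(a)] The sum $\sum_rU_r\otimes\bm d_r$ is direct.
\item[(b)] The value at $x_r$ of each local section of $\cE$ annihilates $U_r$.
\item[(c)] The restriction map $\cE\to X^*\otimes\cO$ is injective. Near $x_r$, its image consists exactly of the sections whose value at $x_r$ annihilates $U_r\cap X$. At all other points it is an isomorphism, except on a finite {\it exceptional set}.
\item[(d)] $\cE$ is an iterated extension of semistable bundles of slopes at least $-\mu$.
\end{enumerate}
\end{definition}

Here $X$ plays the role of $\ker\P_1$, and $U_r$ that of the range of $\A_r$. The next lemma is the key step. It shows that two spatial modes are compatible as soon as their loads sum to less than $K$.

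\begin{lemma}\label{lem:pair}
Let $(X,U_r,\cE)$ and $(X',V_r,\cE')$ be configurations at the same points, with disjoint exceptional sets and with loads satisfying $\mu+\mu'<K$. If $\E_r\in U_r\otimes X'+X\otimes V_r$ and $\sum_r\E_r\otimes\bm d_r=\bm 0$, then all $\E_r=\bm 0$.
\end{lemma}
\begin{IEEEproof}
Write $\E_r=\E_r'+\E_r''$ with $\E_r'\in U_r\otimes X'$ and $\E_r''\in X\otimes V_r$. Then
\[
Z:=\textstyle\sum_r\E_r'\otimes\bm d_r=-\sum_r\E_r''\otimes\bm d_r
\]
lies in $X\otimes X'\otimes\CC^K$. It is thus a linear functional on the global sections of $\cV=X^*\otimes X'^*\otimes\cL$. By (c), we may regard $\cF=\cE\otimes X'^*\otimes\cL$ and $\cF'=X^*\otimes\cE'\otimes\cL$ as subsheaves of $\cV$. By (b), the first expression for $Z$ vanishes on $H^0(\cF)$, and the second vanishes on $H^0(\cF')$.

By (d) and (F2), the bundle $\cE\otimes\cE'\otimes\cL$ is an iterated extension of semistable bundles of slopes at least $K-\mu-\mu'>0$. Its $H^1$ is therefore zero. It is a subsheaf of $\cF\cap\cF'$ with torsion quotient, so $H^1(\cF\cap\cF')=0$ as well. The sequence
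\[
0\to\cF\cap\cF'\to\cF\oplus\cF'\to\cF+\cF'\to0
\]
now gives $H^0(\cF+\cF')=H^0(\cF)+H^0(\cF')$. Hence $Z$ vanishes on $H^0(\cF+\cF')$.

Put $G_r=(U_r\cap X)\otimes(V_r\cap X')$. By (c) and the disjointness assumption, $\cF+\cF'$ consists exactly of the sections of $\cV$ whose value at each $x_r$ annihilates $G_r$. It follows that $Z=\sum_r\bm G_r\otimes\bm d_r$ for some $\bm G_r\in G_r$. Property (a) for the first configuration gives $\E_r'=\bm G_r$. For the second, it gives $\E_r''=-\bm G_r$. Thus $\E_r=\bm 0$.
\end{IEEEproof}

\begin{lemma}\label{lem:conf1}
Let $h,m,k,e$ be positive integers with $h\le m$ and $\max\{hN-Km,\,h+k\}\le e<Kk$. For generic $x_1,\ldots,x_N$, there is a configuration of load $e/k$ in $\CC^{m+k}$ with $\dim X=k$, $\dim U_r=h$ and $U_r\cap X=0$. Its sheaf $\cE$ is semistable of slope $-e/k$. Moreover, $\cE$, $X$ and the exceptional set are fixed before the points are chosen, and the exceptional set can avoid any given finite set.
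\end{lemma}
\begin{IEEEproof}
Take the sequence of Lemma~\ref{lem:seq}, and set $\cH^+=\cH\oplus\cO^{m-h}\subset\cO^{m+k}$. Let $\cE\cong\cQ^*$ be the annihilator of $\cH^+$. Choose $X$ complementary to one fiber of $\cH^+$. It is then complementary to all fibers outside a finite set $\Sigma$. Pulling back by a generic translation of $\Gamma$ moves $\Sigma$ off any given finite set. For $x_r\notin\Sigma$ and any subspaces $U_r\subset\cH^+_{x_r}$, we have $U_r\cap X=0$, and (b)--(d) hold.

It remains to arrange (a). Since $e/k<K$, we have $H^1(\cQ^*\otimes\cL)=0$. Hence $H^0(\cL)^{h+k}\to H^0(\cH^*\otimes\cL)$ is onto. For a set $\mathcal J$ of $j$ indices, the dimension of $\sum_{r\in\mathcal J}\cH_{x_r}\otimes\bm d_r$ is therefore the rank of the evaluation of $H^0(\cH^*\otimes\cL)$ at these $j$ points. By (F5),
\[
\dim\sum_{r\in\mathcal J}\cH^+_{x_r}\otimes\bm d_r=\min\{e+Kh,\,jh\}+(m-h)\min\{K,j\}.
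\]
If $jh\le e+Kh$, this is at least $jh$. Otherwise $j>K$, and it equals $e+Km\ge hN\ge jh$.

Rado's theorem \cite{Rado} says that a finite list of subspaces has linearly independent representatives if every sublist spans a space of dimension at least its length. Apply it to the spaces $\cH^+_{x_r}\otimes\bm d_r$, each listed $h$ times. The representatives define $h$-dimensional spaces $U_r\subset\cH^+_{x_r}$ that satisfy (a).
\end{IEEEproof}

\subsection{Proof of the Theorem}
Let $X=\ker\P_1$ and $X'=\ker\P_2$. For $z=(\A,\B,\D)$, define the linear map
\[
\Theta_z(\dot\A,\dot\B)=\textstyle\sum_r(\dot\A_r\B_r^\top+\A_r\dot\B_r^\top)\otimes\bm d_r
\]
on the pairs with $\P_1\dot\A=\bm 0$ and $\P_2\dot\B=\bm 0$. We claim that a generic $z$ has two properties:
\begin{enumerate}
\item[(P1)] $\Theta_z$ is injective.
\item[(P2)] If $\bm u\in X$ and $\bm u\otimes X'\otimes\bm d_r\subset{\rm im}\,\Theta_z$ for some $r$, then $\bm u=\bm 0$.
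\end{enumerate}
Let $\bm y_1,\ldots,\bm y_q$ be a basis of $X'$. Together, (P1) and (P2) say that for each $r$ the linear map
\[
(\bm u,\xi_1,\ldots,\xi_q)\mapsto(\bm u\otimes\bm y_i\otimes\bm d_r-\Theta_z\xi_i)_{i=1}^q
\]
is injective. This is a Zariski-open condition on $z$, so one example suffices.

\smallskip\noindent{\it Step 1: An example.}
Let $\alpha$ and $\beta$ be the two numerators in \eqref{eq:main}. By exchanging the spatial modes, we may assume that the reduced denominator of $\beta/q$ is at least that of $\alpha/p$. Apply Lemma~\ref{lem:conf1} with $N=R$, once with $(h,m,k,e)=(L,I_H,p,\alpha)$ and once with $(L,J_H,q,\beta)$. Choose the exceptional sets to be disjoint. After changes of basis in $\CC^I$ and $\CC^J$, we obtain configurations $(X,U_r,\cE)$ and $(X',V_r,\cE')$ with the prescribed $X$ and $X'$. Let $\A_r$ and $\B_r$ be bases of $U_r$ and $V_r$.

Suppose that $\Theta_z(\dot\A,\dot\B)=\bm 0$. By \eqref{eq:main} and Lemma~\ref{lem:pair}, $\dot\A_r\B_r^\top+\A_r\dot\B_r^\top=\bm 0$ for all $r$. Multiplying by $\P_1$ gives $\P_1\A_r\dot\B_r^\top=\bm 0$. Since $U_r\cap X=0$, the matrix $\P_1\A_r$ has full column rank. Hence $\dot\B_r=\bm 0$, and then $\dot\A_r=\bm 0$. This proves (P1).

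For (P2), take $\omega\in H^0(\cE\otimes\cE'\otimes\cL)$. It is a linear functional on $\CC^I\otimes\CC^J\otimes\CC^K$, and it annihilates ${\rm im}\,\Theta_z$ by (b). So any $\bm u$ as in (P2) satisfies $\omega(x_r)(\bm u,\bm y)=0$ for all such $\omega$ and all $\bm y\in X'$. Apply Lemma~\ref{lem:span} to $\cF=\cE'^*$ and $\cG=\cE\otimes\cL$, whose slopes are $\beta/q<K-\alpha/p$. These bundles were fixed before the points, so we may take every $x_r$ outside the finite set of that lemma. By (c), the fibers of $\cE$ and $\cE'$ at $x_r$ are identified with $X^*$ and $X'^*$. The functionals $\omega(x_r)(\cdot,\bm y)$ therefore span $X^*$, which forces $\bm u=\bm 0$. The claim is proved.

\smallskip\noindent{\it Step 2: Global uniqueness.}
Consider the polynomial map
\[
\Phi(z)=\Big(\P_1\A,\ \P_2\B,\ \D,\ \textstyle\sum_r(\A_r\B_r^\top)\otimes\bm d_r\Big).
\]
For generic $z$, the point $\Phi(z)$ is a smooth point of the closure of the image, and its tangent space is ${\rm im}\,d\Phi_z$. If $\Phi(z^\star)=\Phi(z)$, then $d\Phi_{z^\star}$ maps into this same tangent space. Keeping only the vectors whose first three components vanish, we get ${\rm im}\,\Theta_{z^\star}\subset{\rm im}\,\Theta_z$.

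Consequently, ${\rm im}\,\Theta_z$ contains $\bm a\otimes X'\otimes\bm d_r$ for every column $\bm a$ of $\A_r^\star$ or of $\A_r$. The same then holds for the columns of $\A_r^\star-\A_r$, which lie in $X$. By (P2), $\A^\star=\A$. The equation $\Phi(z^\star)=\Phi(z)$ now reads $\Theta_z(\bm 0,\B^\star-\B)=\bm 0$, so $\B^\star=\B$ by (P1).

\smallskip\noindent{\it Step 3: Recovering the SRI.}
The true $z=(\A,\B,\P_M\C)$ has an absolutely continuous distribution, so Step 2 applies to it almost surely. Take any solution of \eqref{eq:crit}. Since the HSI is identifiable, after permuting and rescaling we have $\C^\star=\C$ and $\pi(\S_r^\star)=\pi(\S_r)$. The latter matrix has rank $L$ almost surely. Its two factorizations therefore differ by an invertible $L\times L$ matrix. Absorbing that matrix into $(\A_r^\star,\B_r^\star)$ leaves $\S_r^\star$ unchanged and gives $\P_1\A_r^\star=\P_1\A_r$ and $\P_2\B_r^\star=\P_2\B_r$. Now $\Phi(z^\star)=\Phi(z)$, so $\S_r^\star=\S_r$ for all $r$. This proves Theorem~\ref{thm:main}.

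\section{Proof of Theorem~\ref{thm:gen}}\label{app:gen}
We need two more lemmas. The first provides configurations with larger spaces $U_r$.

\begin{lemma}\label{lem:conf2}
Let $N\ge K+2$ and $\mu_0\le\mu<K$. Let $h\ge1$, $0\le m\le h$ and $k\ge(hN-Km)/\mu+3$ be integers. For generic points, there is a configuration of load $\mu$ in $\CC^{m+k}$ with $\dim X=k$, $\dim U_r=h$ and $U_r+X=\CC^{m+k}$. Its exceptional set is fixed before the points are chosen, and can avoid any given finite set.
\end{lemma}
\begin{IEEEproof}
A direct sum of configurations of load $\mu$ is again one. We add up three pieces. Note that $\mu\ge\mu_0$ is equivalent to
\begin{equation}\label{eq:mu0}
(1-1/\mu)(N-K)\ge1 .
\end{equation}

The first piece is omitted if $m=0$. Put $k_1=\lceil(N-K)m/\mu\rceil$ and $e_1=\max\{(N-K)m,\ m+k_1\}$. By \eqref{eq:mu0}, $(\mu-1)k_1\ge m$, so $e_1\le\mu k_1$. Lemma~\ref{lem:conf1} with parameters $(m,m,k_1,e_1)$ gives a configuration of load $\mu$ in $\CC^{m+k_1}$. In it, each $U_r$ has dimension $m$ and is complementary to $X$.

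The second piece is omitted if $\ell=h-m$ is zero. Put $e_0=\lceil(N-\mu)\ell\rceil$, $k_2=\lceil e_0/\mu\rceil$ and $e_2=\max\{e_0,\ \ell+k_2\}$. By \eqref{eq:mu0} and $\mu<K$, we have $(\mu-1)k_2\ge\ell$, so $e_2\le\mu k_2$. Take the sequence of Lemma~\ref{lem:seq} with parameters $(\ell,k_2,e_2)$. Let $X=\CC^{\ell+k_2}$ and $U_r=\cH_{x_r}$. Let $\cE$ consist of all sections of $X^*\otimes\cO$ whose value at each $x_r$ annihilates $U_r$. Then (b) and (c) hold, with an empty exceptional set. In the exact sequence
\[
0\to\cQ^*\to\cE\to\cH^*(-x_1-\cdots-x_N)\to0,
\]
the outer terms are semistable with slopes $-e_2/k_2\ge-\mu$ and $e_2/\ell-N\ge-\mu$. This gives (d), and also $H^1(\cE\otimes\cL)=0$. Hence the evaluation $X^*\otimes H^0(\cL)\to\bigoplus_rU_r^*$ is onto, which is the dual form of (a).

The spaces $X$ of these pieces have total dimension at most
\[
\frac{(N-K)m}{\mu}+1+\frac{(N-\mu)\ell+1}{\mu}+1+\ell=\frac{hN-Km+1}{\mu}+2\le k .
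\]
The third piece fills the remaining $t\ge0$ dimensions with $X=\CC^t$, $U_r=0$ and $\cE=\cO^t$.
\end{IEEEproof}

\begin{lemma}\label{lem:rankone}
Let $L<I$ and $LR\le(I-1)(K-1)$. Take generic $L$-dimensional spaces $U_r\subset\CC^I$ and generic $\bm d_r\in\CC^K$, and put $W=\sum_{r=1}^RU_r\otimes\bm d_r$. If $U\otimes\bm d\subset W$ with $\dim U=L$ and $\bm d\ne\bm 0$, then $U\otimes\bm d=U_r\otimes\bm d_r$ for some $r$.
\end{lemma}
\begin{IEEEproof}
Fix the $\bm d_r$ so that any $K$ or fewer are independent. Let $\mathcal J$ be a set of $j>K$ indices. Consider tuples $(\bm u_r)_{r\in\mathcal J}$ of nonzero vectors in $\CC^I$ such that $\sum_{r\in\mathcal J}\bm u_r\otimes\bm d_r$ has rank at most one. Up to a common scalar, they form a variety of dimension at most $(j-K)I+I+K-2$. For a given tuple, the requirements $\bm u_r\in U_r$ impose $j(I-L)$ independent conditions on the $U_r$. This number exceeds the preceding bound by $(I-1)(K-1)+1-jL>0$. So generic $U_r$ contain no such tuple.

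Thus, in any identity $\bm u\otimes\bm d=\sum_r\bm u_r\otimes\bm d_r$ with $\bm u_r\in U_r$, at most $K$ of the $\bm u_r$ are nonzero. The corresponding $\bm d_r$ are independent, so these $\bm u_r$ are multiples of $\bm u$. Take a nonzero $\bm u\in U$ outside all the spaces $U_r\cap U_t$ with $r\ne t$, whose dimensions are below $L$. Then exactly one $\bm u_r$ is nonzero. Hence $\bm d$ is proportional to $\bm d_r$ and $\bm u\in U_r$. The index $r$ is determined by $\bm d$, and such vectors $\bm u$ are dense in $U$. So $U=U_r$.
\end{IEEEproof}

We now prove the theorem. By a real change of basis, assume that $\P_2=[\bm I\ \ \bm 0]$. The HSI then does not involve the last column of the maps $\S_r$. Deleting this column from every $\S_r$ and from the MSI gives the {\it truncated problem}, in which $J$ and $q$ become $J-1$ and $q-1$. Steps 1 and 2 concern the truncated problem.

\smallskip\noindent{\it Step 1: An example.}
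Let $\mu_1$ and $\mu_2$ be the two maxima in \eqref{eq:gen}. Apply Lemma~\ref{lem:conf2} with $(\mu,h,m,k)=(\mu_1,L_1,I_H,p)$ and with $(\mu_2,L_2,J_H,q-1)$, choosing disjoint exceptional sets. After changes of basis, we obtain configurations $(X,U_r^+,\cE)$ and $(X',V_r^+,\cE')$ with $X=\ker\P_1$ and $X'=\ker\P_2$. In particular, $L<L_1\le I$.

Put $T_r^+=U_r^+\otimes\CC^{J-1}+\CC^I\otimes V_r^+$. Choose complements $U_r^1\subset U_r^+$ of $X$ and $V_r^1\subset V_r^+$ of $X'$. Then $T_r^+=U_r^+\otimes X'+X\otimes V_r^++U_r^1\otimes V_r^1$. The map $\pi$ kills the first two summands and is injective on the third. Hence
\begin{equation}\label{eq:ker}
T_r^+\cap\ker\pi=U_r^+\otimes X'+X\otimes V_r^+ .
\end{equation}

For $r\le R$, choose nonzero $\bm a_r\in\CC^{I_H}$ and $\bm b_r\in\CC^{J_H}$, and matrices $\bm F_r\in\CC^{s\times I_H}$ and $\bm F_r'\in\CC^{s\times J_H}$, generically subject to $\bm F_r\bm a_r=\bm 0$ and $\bm F_r'\bm b_r=\bm 0$. Both matrices have rank $s$, since $s<\min\{I_H,J_H\}$. Because $R\le s^2$, the $R$ matrices $\bm a_t\bm b_t^\top$ are independent. For each $r$, so are the $R-1$ generic rank-one matrices $(\bm F_r\bm a_t)(\bm F_r'\bm b_t)^\top$ with $t\ne r$.

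The spaces $\widetilde U_r=U_r^+\cap\ker(\bm F_r\P_1)$ and $\widetilde V_r=V_r^+\cap\ker(\bm F_r'\P_2)$ have dimension at least $L$. They contain preimages of $\bm a_r$ and $\bm b_r$, since $\P_1U_r^+=\CC^{I_H}$ and $\P_2V_r^+=\CC^{J_H}$. Perturb the outer product of these preimages to a matrix $\S_r\in\widetilde U_r\otimes\widetilde V_r$ of rank exactly $L$. Define $\Lambda_r(\S)=\bm F_r\pi(\S)\bm F_r'^\top$. For small perturbations:
\begin{enumerate}
\item[(Q1)] The matrices $\pi(\S_1),\ldots,\pi(\S_R)$ are independent.
\item[(Q2)] For each $r$, the matrices $\Lambda_r(\S_t)$ with $t\ne r$ are independent.
\end{enumerate}
Let $T_r\subset T_r^+$ be the tangent space to the rank-$L$ matrices at $\S_r$. By construction, $\Lambda_r$ vanishes on $T_r$. Finally, $[\bm d_1,\ldots,\bm d_R]$ has rank $\min\{K,R\}$ and $R\le K_H$. So we can choose $\C$ of full column rank with $\P_M\bm c_r=\bm d_r$.

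\smallskip\noindent{\it Step 2: The truncated problem has finitely many solutions.}
Let $\mathcal Z$ be the irreducible variety of tuples $(\S_r\otimes\bm c_r)_{r\le R}$ with ${\rm rank}\,\S_r\le L$. Let $\Psi$ send a tuple to its two images. Our example is a smooth point of $\mathcal Z$, with tangent vectors $(\dot\S_r\otimes\bm c_r+\S_r\otimes\dot{\bm c}_r)_r$, where $\dot\S_r\in T_r$.

Suppose that such a vector lies in $\ker d\Psi$. Reduce its HSI equation modulo the range of $\C$. By (Q1), each $\dot{\bm c}_t$ lies in that range, say $\dot{\bm c}_t=\sum_r\theta_{rt}\bm c_r$. With $\E_r=\dot\S_r+\sum_t\theta_{rt}\S_t$, the HSI and MSI equations become
\[
\pi(\E_r)=\bm 0\ \text{ for all }r,\qquad\textstyle\sum_r\E_r\otimes\bm d_r=\bm 0 .
\]
The first gives $\Lambda_r(\E_r)=\bm 0$, so $\theta_{rt}=0$ for $t\ne r$ by (Q2). The tangent vector thus equals $(\E_r\otimes\bm c_r)_r$, with $\E_r\in T_r\cap\ker\pi$. Set $\E_r=\bm 0$ for $R<r\le N$. By \eqref{eq:ker} and Lemma~\ref{lem:pair}, all $\E_r$ vanish.

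Hence $d\Psi$ is injective at the example, and $\dim\overline{\Psi(\mathcal Z)}=\dim\mathcal Z$. The fiber of $\Psi$ through a generic point is therefore finite. It also avoids the subvariety where some term is zero or some $\S_r$ has rank below $L$, because the image of that subvariety has smaller dimension.

\smallskip\noindent{\it Step 3: The last column selects the true solution.}
Return to the true factors. Let $U_r$ be the range of $\A_r$, and put $W=\sum_rU_r\otimes\bm d_r$. Generically, this sum is direct and (Q1) holds, since both are true at the example. Fix all factor entries except the last rows $\bm\beta_r^\top$ of the $\B_r$. For almost every such choice, these two properties and the conclusions of Step 2 and Lemma~\ref{lem:rankone} hold.

Any solution of \eqref{eq:crit} truncates to a point of the finite fiber. Its truncated maps have rank $L$, so they determine the ranges $U_r^\star$ of the $\A_r^\star$. Therefore $W^\star=\sum_rU_r^\star\otimes\P_M\bm c_r^\star$ belongs to a finite list of subspaces, each of dimension at most $LR$. This list does not depend on the $\bm\beta_r$.

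The deleted slab of the MSI is $\sum_r\A_r\bm\beta_r\otimes\bm d_r$, and it must lie in $W^\star$. For almost all real $(\bm\beta_r)_r$, it lies in no listed subspace that fails to contain $W$. Since $\dim W=LR$, Fubini's theorem shows that, almost surely, every solution has $W^\star=W$.

In particular, the sum defining $W^\star$ is direct and all $\P_M\bm c_r^\star$ are nonzero. By Lemma~\ref{lem:rankone}, after permuting and rescaling, $U_r^\star=U_r$ and $\P_M\bm c_r^\star=\bm d_r$. Directness and \eqref{eq:M} give $\S_r^\star=\S_r$. Then (Q1) and \eqref{eq:H} give $\C^\star=\C$. This proves Theorem~\ref{thm:gen}.

\section{Proof of Theorem~\ref{thm:blind}}\label{app:blind}
Since the HSI is identifiable, every solution has $\C^\star=\C$ after permuting and rescaling. It remains to show that $\D$ and the MSI determine the maps $\S_r$.

Let $\mu_1$ and $\mu_2$ be the two maxima in \eqref{eq:blind}. Apply Lemma~\ref{lem:conf2} with $(\mu,h,m,k)=(\mu_1,L,0,I)$ and with $(\mu_2,L,0,J-1)$. Here $X=\CC^I$ and $X'=\CC^{J-1}$. Thus $U_r\otimes X'+X\otimes V_r$ is the whole tangent space at any rank-$L$ matrix in $U_r\otimes V_r$. Consider the map
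\[
\big((\S_r)_r,\D\big)\mapsto\Big(\D,\ \textstyle\sum_r\S_r\otimes\bm d_r\Big)
\]
on tuples of $I\times(J-1)$ matrices of rank at most $L$. By Lemma~\ref{lem:pair}, its differential is injective at one smooth point. As in Step 2 of Appendix~\ref{app:gen}, its generic fibers are finite and contain only maps $\S_r$ of rank exactly $L$.

Since $\mu_2>1$, we have $LN\le\mu_1(I-4)<(K-1)(I-1)$. As $N\ge R$ and $N>K$, the hypotheses of Lemma~\ref{lem:rankone} hold. For the true factors, the sum $W=\sum_r{\rm range}(\A_r)\otimes\bm d_r$ is direct almost surely, because it is direct in the example. The last-column argument in Step 3 of Appendix~\ref{app:gen} now gives, almost surely, $W^\star=W$ for every solution. The $\bm d_r$ are pairwise nonproportional, so Lemma~\ref{lem:rankone} gives ${\rm range}(\A_r^\star)={\rm range}(\A_r)$ for each $r$. Directness and \eqref{eq:M} then give $\S_r^\star=\S_r$. Together with $\C^\star=\C$, this proves Theorem~\ref{thm:blind}.

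\end{document}
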